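# Fairness Regimes in Two-Consumer Virtual Power Plants: A Short Proof, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregator of a virtual power plant (VPP) buys energy from consumers and resells it in an upper-level market. Chen, Kim, Elmachtoub, and Xu (2026) classify how utilities and welfare respond when the aggregator must narrow the gap between consumers in energy, price, or utility. Their model has two consumers with quadratic costs who differ only in capacity, a fixed resale price, and a purchase quota below total capacity. We give a short proof of this classification for all three criteria, in the same model. Under each criterion, the best marginal-cost offer slides along a curve that does not depend on the fairness level, and the regimes can be read from the tangent to that curve. Only two other offers need to be compared with it. The argument also shows that the original statements need five corrections. Each criterion has one unlisted transition, one listed terminal regime is impossible, and one unlisted terminal regime occurs. We prove the corrected statements and realize every listed transition, initial regime, and terminal regime by an example.

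## 1. Introduction

A VPP aggregator pays households to discharge batteries or defer consumption, and sells the pooled energy. Households with more capacity can supply energy more cheaply, so an aggregator guided by profit treats its participants unequally. A regulator can respond by requiring it to remove a fraction $\alpha$ of the disparity.

Chen et al. (2026) study this requirement for three measures of disparity. Their main result, stated as their Theorems 3–5, divides the range of $\alpha$ into *regimes*, on each of which every performance measure moves in one direction. It also lists how regimes can follow one another. Their proof takes each criterion and each set of active constraints in turn, solves the optimality conditions, and compares the values of $\alpha$ at which the solutions break down. This leads to our question: *can the regimes and their order be determined without solving these problems one at a time?*

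### 1.1. Summary of Main Contributions and Implications

We answer this question in the two-consumer model of Chen et al., under their assumptions (Assumption 1). Along a curve of constant disparity, both consumers' quantities rise together and profit is single-peaked. An aggregator paying marginal-cost prices therefore climbs this curve until it meets a capacity, the quota, or the peak. The stopping points form a *frontier* that does not depend on $\alpha$ (Lemma 2). Tangents to the frontier give the regimes (Lemma 3), and the order of its edges gives the transitions. No threshold value of $\alpha$ has to be computed.

The original theorems cannot be proved word for word, because five of their clauses fail. With the original numbering of regimes, the changes are as follows.

- **Energy fairness** also allows the transition $2\to3$ (Theorem 1, for nonzero baseline disparity).
- **Price fairness** also allows $1\to3$, and it cannot end in Regime 1 (Theorem 2).
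- **Utility fairness** also allows $2\to1$, and it can end in Regime 3 (Theorem 3).

We prove every other assertion of the three theorems, including all the sign patterns. We use no result of Chen et al. as an input.

### 1.2. Related Literature

*Fairness in VPP operations.* The model and the regimes are due to Chen et al. (2026), and theirs is the only earlier proof we know. We retain several of their observations: the fairness constraint binds by concavity, and social welfare falls whenever total consumer utility does. They also identify the two exceptional offers, which exclude or overpay the smaller consumer. Chen and Xu (2026) study a multi-period model with linear costs and address a different question, long-run profit.

*Fairness in pricing.* The parametrization by $\alpha$ comes from Cohen et al. (2022). Following a monopolist's optimum while a bound on its price difference varies is a classical method (Leontief 1940, Schmalensee 1981, Aguirre et al. 2010). Our frontier adapts this method to capacities, a quota, and other disparities. Its "ridge" under price fairness reflects the familiar invariance of total output under linear demand (Robinson 1933). Under utility fairness we use a squared quantity as the parameter, as in the hidden convexity of Ben-Tal and Teboulle (1996).

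## 2. Framework and Preliminaries

### 2.1. Consumer and Aggregator Models

Consumer $i\in\{1,2\}$ has capacity $k_i$ and cost $C_i(D_i)=\frac12aD_i^2+(b-ak_i)D_i$. Given a price $p_i\ge0$, the consumer chooses $D_i\in[0,k_i]$ to maximize $U_i=p_iD_i-C_i(D_i)$. The aggregator chooses an *offer* $(p_1,p_2)$ to maximize $\Pi=\sum_i(\pi-p_i)D_i$, subject to the quota $D_1+D_2\le s$. Chen et al. write $\bar D_i$ for $k_i$ and $D_{\mathrm s}$ for $s$. The following assumption holds throughout.

**Assumption 1.** $a>0$, $\;0<k_1<k_2<b/a$, $\;\pi>b-ak_1$, and $0<s<k_1+k_2$.

Rescaling money, we take $a=1$. Write
$$D=(x,y),\qquad \delta=k_2-k_1,\qquad z_i=\tfrac12(\pi-b+k_i),$$
so that $z_1>0$ and $z_2-z_1=\delta/2$. Let $[w]_0^k$ be the point of $[0,k]$ nearest to $w$. Consumer $i$ supplies $D_i=[p_i-b+k_i]_0^{k_i}$. A price above $b$ buys no further energy and pays a *premium* $e_i=k_i\max\{p_i-b,0\}$. Substitution gives
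$$U_i=\tfrac12D_i^2+e_i,\qquad \Pi=\Phi(D)-e_1-e_2,\qquad \Phi(D):=\|z\|^2-\|D-z\|^2. \tag{1}$$

Call an offer *standard* if both prices equal marginal cost, that is, $p_i=b-k_i+D_i$. Standard offers pay no premium. Those that respect the quota correspond one-to-one to the points of
$$P=\{(x,y)\in[0,k_1]\times[0,k_2]:\ x+y\le s\}.$$

### 2.2. Fairness Metrics

Energy, price, and utility fairness use the metrics $M_i=D_i/k_i$, $M_i=p_i$, and $M_i=U_i$, respectively. At level $\alpha\in[0,1]$, the aggregator must also satisfy
$$|M_1-M_2|\le(1-\alpha)\Delta,$$
where $\Delta$ is the value of $|M_1-M_2|$ at the profit-only optimum.

### 2.3. Performance Measures

Besides $U_1$ and $U_2$, we track consumer Nash welfare $W_{\mathrm{CNW}}=\log U_1+\log U_2$, total consumer utility $U=U_1+U_2$, and social welfare
$$W_{\mathrm{SW}}=\Pi+U=2z_1x+2z_2y-\tfrac12(x^2+y^2). \tag{2}$$

A *regime* specifies how these five measures behave at the optimum on an open interval of $\alpha$. The symbols $\uparrow$, $\downarrow$, and – mean strictly increasing, strictly decreasing, and constant at a positive value. Positivity will be automatic: $U_i>0$ whenever $D_i>0$, and $W_{\mathrm{SW}}\ge U$ at an optimum because the zero offer is always feasible.

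The *itinerary* is the list of successive regimes as $\alpha$ runs from 0 to 1. Its consecutive pairs are the *transitions*.

## 3. Theoretical Analysis of the Stylized Model

We first describe the best standard offers and then treat each criterion with unrestricted prices. The proofs are in the Appendix.

### 3.1. Profit-Only Optimization

By (1), the profit-only allocation $D^*=(x^*,y^*)$ is the point of $P$ nearest to $z$.

**Lemma 1 (Baseline).** *We have $D^*\le z$ coordinatewise, $x^*<y^*$, and $k_1-x^*<k_2-y^*$. Moreover, $x^*=k_1$, or $x^*+y^*=s$, or $D^*=z$.*

### 3.2. A Frontier for Each Criterion

For a standard offer, $M_i$ is a strictly increasing function of $D_i$ alone. Define
$$g=M_1(x)-M_2(y),\qquad h=\frac{z_1-x}{M_1'(x)}+\frac{z_2-y}{M_2'(y)},\qquad g^*=g(D^*).$$
We use the resulting formulas on the whole nonnegative quadrant.

| Criterion | $g$ | $h$ |
|---|---|---|
| Energy | $x/k_1-y/k_2$ | $k_1(z_1-x)+k_2(z_2-y)$ |
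| Price | $x-y+\delta$ | $z_1+z_2-x-y$ |
| Utility | $(x^2-y^2)/2$ | $z_1/x+z_2/y-2$, taken as $+\infty$ on the axes |

In each case $h(z)=0$, and $h$ strictly decreases in both coordinates where it is finite.

The *frontier* $\Gamma$ consists of the points of the quadrant that satisfy
$$x\le k_1,\qquad x+y\le s,\qquad h\ge0,$$
with at least one equality. We call the three equality curves the *cap*, the *quota*, and the *ridge*. The quota and the ridge are graphs of strictly decreasing functions of $x$. They are lines, except for the utility ridge, which is the convex graph $y=z_2x/(2x-z_1)$ on $x>z_1/2$. We give that graph height $+\infty$ for smaller $x$.

Thus $\Gamma$ is an arc from the $y$-axis to the $x$-axis. It follows the lower of the two graphs and, if it reaches the cap, descends along the cap. We call this direction *down*. Going down, $x$ does not decrease and $y$ strictly decreases, so $g$ strictly increases. Let $D(\alpha)$ be the point of $\Gamma$ with $g=(1-\alpha)g^*$, when there is one. We call $\alpha\mapsto D(\alpha)$ the *path*.

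**Lemma 2 (Frontier).** *The path starts at $D^*$ and moves continuously, up if $g^*>0$ and down if $g^*<0$. It is defined on all of $[0,1]$, except that under price fairness it may stop early at the $y$-axis. Wherever it is defined, $D(\alpha)$ is the unique best standard offer at level $\alpha$.*

By Lemma 1, the price path goes up and the utility path goes down. The energy path can go either way.

**Lemma 3 (Directions of Change).** *Suppose $g^*\ne0$. Along the path, the measures change as follows.*

| | Criterion | Edge and direction | Tangent | $U_1$ | $U_2$ | $W_{\mathrm{CNW}}$ | $U$ | $W_{\mathrm{SW}}$ |
|---|---|---|---|---|---|---|---|---|
| (a) | energy, price | cap, up | $(0,1)$ | – | ↑ | ↑ | ↑ | ↑ |
| (b) | energy, price | quota or price ridge, up | $(-1,1)$ | ↓ | ↑ | ↓ | ↑ | ↑ |
| (c) | energy | ridge, up | $(-k_2,k_1)$ | ↓ | ↑ | ↓ | ↓ | ↓ |
| (d) | energy | ridge, down | $(k_2,-k_1)$ | ↑ | ↓ | ↑ | ↓ | ↓ |
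| (e) | energy, utility | quota, down | $(1,-1)$ | ↑ | ↓ | ↑ | ↓ | ↓ |
| (f) | utility | ridge, down | $(x^2/z_1,-y^2/z_2)$ | ↑ | ↓ | ↑ | $\star$ | ↓ |
| (g) | utility | cap, down | $(0,-1)$ | – | ↓ | ↓ | ↓ | ↓ |

*In row (f), the direction $\star$ is given by the sign of $x^3/z_1-y^3/z_2$.*

### 3.3. Energy Fairness

If $\Delta=0$, the baseline is optimal at every level and nothing changes. Like Chen et al., we set this case aside.

**Theorem 1 (Energy Fairness).** *Under Assumption 1 and energy fairness with $\Delta>0$, the regimes are as follows.*

| Regime | $U_1$ | $U_2$ | $W_{\mathrm{CNW}}$ | $U$ | $W_{\mathrm{SW}}$ |
|---|---|---|---|---|---|
| 1 | – | ↑ | ↑ | ↑ | ↑ |
| 2 | ↓ | ↑ | ↓ | ↑ | ↑ |
| 3 | ↓ | ↑ | ↓ | ↓ | ↓ |
| 4 | ↑ | ↓ | ↑ | ↓ | ↓ |

*The itinerary is either $(4)$ or a subsequence of $(1,2,3)$. As the parameters vary, the transitions that occur are exactly $1\to2$, $1\to3$, and $2\to3$. Every regime can be initial, and the possible terminal regimes are exactly 2, 3, and 4.*

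Theorem 3 of Chen et al. omits $2\to3$. Their argument keeps the quota binding once it binds, but the path can leave the quota for the ridge.

### 3.4. Price Fairness

**Theorem 2 (Price Fairness).** *Under Assumption 1 and price fairness, the regimes are as follows.*

| Regime | $U_1$ | $U_2$ | $W_{\mathrm{CNW}}$ | $U$ | $W_{\mathrm{SW}}$ |
|---|---|---|---|---|---|
| 1 | – | ↑ | ↑ | ↑ | ↑ |
| 2 | ↓ | ↑ | ↓ | ↑ | ↑ |
| 3 | $0$ | – | $-\infty$ | – | – |

*The itinerary is a subsequence of $(1,2,3)$. As the parameters vary, the transitions that occur are exactly $1\to2$, $1\to3$, and $2\to3$. Every regime can be initial, and the possible terminal regimes are exactly 2 and 3.*

Theorem 4 of Chen et al. omits $1\to3$, which occurs when exclusion becomes the best option while consumer 1 is still at capacity. It also lists Regime 1 as a possible terminal regime. However, a uniform price that exhausts consumer 1's capacity exhausts both capacities and violates the quota.

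### 3.5. Utility Fairness

**Theorem 3 (Utility Fairness).** *Under Assumption 1 and utility fairness, the regimes are as follows.*

| Regime | $U_1$ | $U_2$ | $W_{\mathrm{CNW}}$ | $U$ | $W_{\mathrm{SW}}$ |
|---|---|---|---|---|---|
| 1 | ↑ | ↓ | ↑ | ↓ | ↓ |
| 2 | ↑ | ↓ | ↑ | ↑ | ↓ |
| 3 | – | ↓ | ↓ | ↓ | ↓ |
| 4 | ↑ | – | ↑ | ↑ | – |

*The itinerary is a subsequence of $(1,2,1,3,4)$. As the parameters vary, the transitions that occur are exactly $2\to1$ and the six transitions $i\to j$ with $i<j$. The possible initial regimes are exactly 1, 3, and 4, and every regime can be terminal.*

Theorem 5 of Chen et al. omits $2\to1$, which occurs when the quota becomes slack and later binds again. It also excludes ending in Regime 3, which occurs when consumer 1 is at capacity and a premium never pays.

## 4. Numerical Examples

The following table supplies the existence claims in Theorems 1–3. In each row, take $a=1$, $b=100$, and $\pi=100+2z_1-k_1$. Then Assumption 1 holds.

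The fifth column lists the baseline, the points where the edge or regime changes, and the final allocation. The symbol $\Rightarrow$ marks a jump. The letters $E$ and $B$ denote the exclusion and premium offers defined in the proofs of Theorems 2 and 3. For $z=(8,27)$, the sign $\star$ changes at the ridge point $T=(13,19.5)$. All entries are exact.

| Row | $z$ | $(k_1,k_2)$ | $s$ | Optimal allocations | Itinerary |
|---|---|---|---|---|---|
| *Energy* | | | | | |
| 1 | (15,25) | (10,30) | 36.5 | (10,25), (10,26.5), (9.75,26.75), (9,27) | 1,2,3 |
| 2 | (15,25) | (10,30) | 38 | (10,25), (10,80/3), (9,27) | 1,3 |
| 3 | (15,25) | (10,30) | 32 | (10,22), (8,24) | 2 |
| 4 | (8,18) | (10,30) | 38 | (8,18), (6.2,18.6) | 3 |
| 5 | (15,25) | (10,30) | 16 | (3,13), (4,12) | 4 |
| *Price* | | | | | |
| 6 | (5,15) | (2,22) | 19 | (2,15), (2,17), (1,18) $\Rightarrow E=(0,15)$ | 1,2,3 |
| 7 | (5,15) | (1,21) | 20 | (1,15), (1,18) $\Rightarrow E=(0,15)$ | 1,3 |
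| 8 | (5,7) | (6,10) | 13 | (5,7), (4,8) | 2 |
| 9 | (5,15) | (1,21) | 10 | $E=(0,10)$ | 3 |
| *Utility* | | | | | |
| 10 | (8,27) | (20,58) | 40 | (8,27), $T$, (17.5,17.5) | 1,2 |
| 11 | (8,27) | (20,58) | 34 | (7.5,26.5), (8.5,25.5), $T$, (16,18), (17,17) | 1,2,1 |
| 12 | (8,27) | (17,55) | 40 | (8,27), $T$, a later ridge point $\Rightarrow B=(17,18)$ | 1,2,4 |
| 13 | (8,27) | (14,52) | 40 | (8,27), $T$, (14,18.9), $B=(14,18)$ | 1,2,3,4 |
| 14 | (8,27) | (12,50) | 40 | (8,27), (12,20.25), $B=(12,18)$ | 1,3,4 |
| 15 | (8,27) | (10,48) | 25 | (3,22), $B=(10,15)$ | 1,4 |
| 16 | (5,6) | (5,7) | 11 | (5,6), (5,5) | 3 |
| 17 | (5,6) | (1,3) | 3 | $B=(1,2)$ | 4 |

Each corner is checked by substitution into the equations of the cap, quota, and ridge. In rows 6 and 7, the jump occurs at $(1,18)$ because this point and $E$ are both at distance 5 from $z$. In row 12, $B$ is unavailable until the path has $y<18$, which is after $T$. It is strictly better than the path at the cap corner $(17,459/26)$, so the jump lies between $T$ and that corner.

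Rows 1, 7, 11, and 16 are counterexamples to the original statements. For instance, in row 11 total consumer utility is $379.25$ at the baseline, $274.625$ at $T$, $290$ at $(16,18)$, and $289$ at the end.

The directions in a regime do not extend across a jump. At the jump, $U_2$ falls in row 7 and rises in row 12.

## 5. Conclusion

In the two-consumer quadratic model, the three fairness criteria share one mechanism. The best standard offer moves along a fixed frontier toward zero disparity. The aggregator abandons this path at most once, to exclude the smaller consumer under price fairness or to pay that consumer a premium under utility fairness. This gives the regime classification and its five corrections. The proof relies on the sets of constant disparity being curves, and we make no claim about three or more consumers.

## Appendix. Proofs

**Proof of Lemma 1.** Let $\lambda\ge0$ be a multiplier for the quota in the projection of $z$ onto $P$, so that $\lambda=0$ if the quota is slack. Then
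$$D_i^*=[z_i-\lambda]_0^{k_i}\le z_i,\qquad k_i-D_i^*=[k_i-z_i+\lambda]_0^{k_i}.$$
In both formulas, the argument and the upper limit are strictly larger for $i=2$. So the value is strictly larger for $i=2$, unless both values vanish. They cannot both vanish: $D^*\ne0$ because $z_1,s>0$, and $D^*\ne(k_1,k_2)$ because of the quota. This proves the two strict inequalities, and in particular $y^*<k_2$. If $x^*<k_1$ and the quota is slack, the first formula now gives $D^*=z$. ∎

**Proof of Lemma 2.** Lemma 1 gives $h(D^*)\ge0$ and puts $D^*$ on the cap, the quota, or the ridge. Hence $D^*\in\Gamma$. The function $g$ is continuous and strictly monotone on $\Gamma$. It is positive at the $x$-axis and, for energy and utility fairness, negative at the $y$-axis. This proves the claims about the motion and domain of the path.

To see that $D(\alpha)\in P$, we check that $y<k_2$. If $g^*<0$, then $y\le y^*<k_2$. If $g^*\ge0$, then $g\ge0$ on the path, whereas $y\ge k_2$ would force $x<k_1$ by the quota, and hence $g<0$.

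Now put $t=(1-\alpha)g^*$. Suppose $D\in P$ satisfies $|g(D)|\le|t|$ but $g(D)\ne t$. Since $t$ lies between $g(D)$ and $g^*$, the segment from $D$ to $D^*$ contains a point with $g=t$. This point is feasible, and it is strictly more profitable than $D$ because $\Phi$ is strictly concave and $D^*$ maximizes it on $P$. So only the curve $g=t$ matters.

Parametrize this curve by $M_1$, so that $M_2=M_1-t$. Both coordinates increase with the parameter. Off the axes, $h$ therefore strictly decreases, and
$$\frac{d\Phi}{dM_1}=2h.$$
Since $h(D(\alpha))\ge0$, profit strictly increases up to $D(\alpha)$. If $D(\alpha)$ is on the cap or the quota, all later points are infeasible. Otherwise $h(D(\alpha))=0$, and profit strictly decreases afterwards. ∎

**Proof of Lemma 3.** Between the endpoints of the path we have $0<x<y$. On an upward path, $x<y$ follows from $x\le x^*<y^*\le y$. On a downward path, it follows from $g<0$.

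By (1) and (2), the derivatives along a tangent $(u,v)$ are
$$U_1'=xu,\quad U_2'=yv,\quad W_{\mathrm{CNW}}'=2\Big(\frac ux+\frac vy\Big),\quad W_{\mathrm{SW}}'=(2z_1-x)u+(2z_2-y)v.$$
Together with $x<y$ and $k_1<k_2$, these give the columns for $U_1$, $U_2$, $W_{\mathrm{CNW}}$, and $U$, apart from $W_{\mathrm{CNW}}$ in row (f). For $U$ in rows (c) and (d), note that $U'=-k_1k_2|g|$.

Profit does not increase along the path, because the feasible set shrinks. Hence $W_{\mathrm{SW}}=\Pi+U$ falls whenever $U$ does. Three rows remain.

*Row (a).* An upward path uses the cap only if it starts there. Then $z_1\ge k_1$ by Lemma 1, so $2z_2=2z_1+\delta>k_2>y$ and $W_{\mathrm{SW}}'>0$.

*Row (b).* Here $W_{\mathrm{SW}}'=(k_2-y)-(k_1-x)$. Under price fairness this equals $g>0$. Under energy fairness it is positive because $g>0$ gives $1-y/k_2>1-x/k_1\ge0$.

*Row (f).* Since $y<y^*\le z_2$, the ridge equation gives $x/z_1>1>y/z_2$. Hence $W_{\mathrm{CNW}}'=2(x/z_1-y/z_2)>0$, and
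$$W_{\mathrm{SW}}'=x^2(2-x/z_1)-y^2(2-y/z_2)<x^2-y^2<0.$$
This completes the table. ∎

**Proof of Theorem 1.** Feasibility depends only on $D$, so a premium is never optimal and the optimum is the path. On the cap, $y\le s-k_1<k_2$, so $g>0$ there.

If $g^*<0$, the path avoids the cap, and rows (d) and (e) give Regime 4 throughout.

If $g^*>0$, the path goes up the boundary of a convex polygon. It meets the edges in order of decreasing steepness: the cap, the quota (slope $-1$), and the ridge (slope $-k_1/k_2$). Some of these may be absent. Rows (a)–(c) give Regimes 1, 2, and 3. The path cannot end on the cap, since $g(D(1))=0$.

Rows 1–5 of Section 4 realize all the listed possibilities. ∎

**Proof of Theorem 2.** Offers with both prices at most $b-k_1$ yield the allocations $(0,y)$ with $y\le\delta$. The best of these within the quota is
$$E=(0,\min\{z_2,s,\delta\}).$$
A uniform price implements $E$, so $E$ is feasible at every level. While it is optimal, the system is in Regime 3.

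If $x^*=0$, then $y^*<\delta$ by Lemma 1, so $E=D^*$ is optimal at every level. It is then irrelevant that the baseline price of consumer 1 is not unique. Assume from now on that $x^*>0$.

Take a feasible offer whose larger price exceeds $b-k_1$. First lower any price above $b$ to $b$. Then raise any $p_i$ below $b-k_i$ to $b-k_i$. The second step affects only the smaller price and leaves it below the larger one. Neither step changes $D$ or widens the price gap. The result is a feasible standard offer, which has either the same outcome or strictly higher profit. So it suffices to compare standard offers with $E$.

Let $\alpha_0$ be the first level, if any, at which $\Phi(D(\alpha))\le\Phi(E)$. Such a level exists if the path reaches the $y$-axis, because $g\ge0$ there means $y\le\delta$. The path is optimal before $\alpha_0$, or throughout if there is no such level. After $\alpha_0$, every feasible standard offer was also feasible at $\alpha_0$ and differs from $D(\alpha_0)$. By Lemma 2, it is strictly worse than $D(\alpha_0)$ and hence than $E$.

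The optimum therefore goes up the cap, then up the line $x+y=\min\{s,z_1+z_2\}$, and then stays at $E$. Some stages may be absent. By rows (a) and (b), the stages are Regimes 1, 2, and 3. As in Theorem 1, $g>0$ on the cap, so Regime 1 is not terminal.

Rows 6–9 of Section 4 realize all the listed possibilities. ∎

**Proof of Theorem 3.** *The path.* The ridge is a convex graph, so it lies below the quota line on at most one interval. The path therefore follows the quota, the ridge, the quota, and the cap, in that order, with some stages possibly absent. Going down the ridge, $x^3/z_1-y^3/z_2$ strictly increases. By rows (e)–(g), the regimes along the path form a subsequence of $(1,2,1,3)$.

If the path starts on the ridge, then $h(D^*)=0$ and $D^*\le z$ force $D^*=z$. There $x^3/z_1-y^3/z_2=z_1^2-z_2^2<0$. Hence Regime 2 is never initial.

*Premiums.* An offer without premiums has the same outcome as a standard offer. If $e_2>0$, then $y=k_2$, so $x<k_1$ and $e_1=0$. Removing $e_2$ raises profit and narrows the utility gap. We may therefore take $e_2=0$.

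Put $\tau=(1-\alpha)\Delta$. If $e_1>0$, lowering it is feasible and profitable until it vanishes or $U_2-U_1=\tau$. The path also satisfies this equality. For every offer that satisfies it,
$$\Pi=W_{\mathrm{SW}}-2U_2+\tau=G(x,y)+\tau,\qquad G(x,y):=2z_1x-\tfrac12x^2+2z_2y-\tfrac32y^2.$$
So the remaining candidates are ranked by $G$, which does not depend on $\alpha$.

The candidates with $e_1>0$ are those with $x=k_1$ and $c<y\le s-k_1$, where $c=\sqrt{k_1^2+2\tau}$. On $y\le s-k_1$, the concave parabola $G(k_1,y)$ is maximized at
$$\hat y=\min\{2z_2/3,\ s-k_1\}.$$
If $c\ge\hat y$, any such candidate is strictly worse than the standard offer $(k_1,c)$, so the path is optimal. If $c<\hat y$, the best such candidate has allocation $B=(k_1,\hat y)$, and we call $B$ *available*. Since $c$ decreases with $\alpha$, once $B$ is available it remains so.

*At most one switch.* While $B$ is available, the path has $y=\sqrt{x^2+2\tau}\le c<\hat y$. Thus $x+y<s$, so the path is on the cap or the ridge. Also $\partial_yG=2z_2-3y>0$.

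On the cap, $x$ is fixed and $y$ falls, so $G$ strictly decreases. On the ridge, $z_2/y>3/2$ forces $z_1/x<1/2$, so $\partial_xG=2z_1-x<0$. There $x$ rises and $y$ falls, so $G$ again strictly decreases.

Since $G(B)$ is constant, once $B$ is available and at least as good as the path, it is strictly better at all higher levels. From then on the allocation, $U_2$, and $W_{\mathrm{SW}}$ are constant, while $U_1=U_2-\tau$ strictly increases. This is Regime 4. The itinerary is therefore a subsequence of $(1,2,1,3,4)$ that does not start with 2.

Rows 10–17 of Section 4 realize all the listed possibilities. ∎
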